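\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm, bm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[unicode,hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}

\title{\textbf{A short proof of pilot-based design optimality for data integration, with a correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Čiginas, Burakauskaitė and Kim (2026) state that inclusion probabilities obtained from a log-log variance fit on a non-probability pilot sample are asymptotically optimal in the Isaki--Fuller sense. We give a short, self-contained argument based on one identity for the excess anticipated variance. The identity locates the optimum and reduces the problem to a single number, the fitted variance exponent, whose limit we compute by elementary means. The computation shows that the theorem is false as printed: in an example satisfying all its hypotheses, the anticipated variance tends to $5/4$ times the minimum. Under two regularity conditions on the pilot, neither of which can be deleted, we obtain a necessary and sufficient condition for the original conclusion. It holds whenever the standardized pilot errors have a common distribution. If the exponent is fitted by pseudo-likelihood instead, the original moment assumptions on the errors suffice.
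\end{abstract}

\section{Introduction}

A large non-probability sample can serve a survey twice. Its values contribute directly to the estimated total, and they reveal how variable the outcome is before any further unit is contacted. \citet{CBK_2026} build a sequential design on this observation. They fit a power variance model to the non-probability sample and select the remaining units with probabilities proportional to the fitted standard deviations. Their Theorem~1 asserts that this design asymptotically minimizes the anticipated variance of the separate regression estimator.

The original proof carries convergence from the fitted parameters to the variances, then to their square roots, the normalizing sums and the inclusion probabilities. It ends by invoking continuity of the anticipated variance and the optimality result of \citet{isaki1982}. The starting point, consistency of the fitted variance parameters, is attributed to standard M-estimation theory and is not proved.

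Our first contribution is a simpler \emph{proof}. A single identity replaces the chain of limits, the continuity argument and the appeal to the optimality result. The fitted scale cancels, so the variances need not be estimated consistently. Only the fitted exponent matters, and we find its limit with a union bound and Chebyshev's inequality. No result of the original paper is used.

Our second contribution is a correct \emph{statement}. The original hypotheses do not make the fitted exponent consistent, and the theorem as printed has a counterexample. We therefore cannot prove it verbatim. We prove its conclusion with no further assumption whenever the exponent is consistent, which covers every case in which the original argument is valid. We then determine exactly when the conclusion holds for a regular pilot, and give a modified fit that needs only moment assumptions on the errors.

The ingredients have a long history. Our identity is Lagrange's form of the Cauchy--Schwarz inequality, the usual tool for deriving optimal probabilities \citep[Chapter~12]{SSW_1992}. \citet[Section~5A.1]{cochran1977} gives an analogous loss formula for stratified allocation, and \citet{BH_2020} study design under a misspecified model. \citet{harvey1976} showed that regressing log squared residuals gives an inconsistent intercept under normality. That taking logarithms can also bias slopes is the theme of \citet{ST_2006}. The singularity of the logarithm at zero is avoided by truncation in \citet{RW_2017} and is treated for location models by \citet{LO_2018}. The modified fit is the pseudo-likelihood method of \citet{CR_1982} and \citet{DC_1987}.

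Section~\ref{sec:2} fixes the notation and reviews the original claim. Section~\ref{sec:3} states the results, and Section~\ref{sec:4} concludes. The complete proof of the main theorem occupies Appendices~\ref{app:lem} and~\ref{app:thm}.

\section{Basic setup and review of the original result}\label{sec:2}

\subsection{Setup and notation}

A finite population $U$ is divided into a pilot sample $S_{np}$ of size $n=n_{np}$ and its complement $U_1$ of size $N_1$. Covariates $\bx_i$ are known on $U$, and the target is $Y=\sum_{i\in U}y_i$. Throughout, we condition on the covariates and on this partition. The model $\xi$ takes the outcomes to be independent, with
\begin{equation}\label{eq:model}
E_\xi(y_i)=m_i=\bx_i^\top\bbeta,\qquad V_\xi(y_i)=\sigma_i^2=\sigma^2m_i^\gamma,\qquad \sigma,\gamma>0.
\end{equation}
Write $e_i=y_i-m_i$ and $\ell_i=\log m_i$.

\paragraph{Anticipated variance.} A sample $S_p\subset U_1$ is drawn by a design that depends only on the covariates and the pilot data. Let $I_i$ be its membership indicators and $\pi_i>0$ its inclusion probabilities, with $\sum_{i\in U_1}\pi_i=n_p$. The separate regression estimator is
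\begin{equation*}
\hat Y_{\text{sepDI}}=\sum_{i\in S_{np}}y_i+\sum_{i\in U_1}\bx_i^\top\widehat{\bB}_q+\sum_{i\in S_p}\frac{y_i-\bx_i^\top\widehat{\bB}_q}{\pi_i},
\end{equation*}
where $\widehat{\bB}_q$ is the least squares coefficient on $S_p$ with weights $q_i$. The leading term of its error is $\sum_{i\in U_1}(I_i/\pi_i-1)e_i$; Appendix~\ref{app:lin} recalls why. Given the pilot, the errors on $U_1$ are independent of each other and of the indicators. The leading term therefore has mean zero and variance
\begin{equation*}
A(\pi)=\sum_{i\in U_1}\Big(\frac1{\pi_i}-1\Big)\sigma_i^2 .
\end{equation*}
This is the Isaki--Fuller criterion, the asymptotic anticipated variance of the estimator. We shall see that its minimizer is
\begin{equation*}
\pi_i^*=n_p\frac{\sigma_i}{\sum_{j\in U_1}\sigma_j}.
\end{equation*}
A pilot-based design $\pi$ is \emph{asymptotically optimal} if $A(\pi)/A(\pi^*)\pto1$. Under the conditions below, this ratio is bounded whenever the $\pi_i$ are bounded away from zero, so it then also converges after averaging over the pilot outcomes.

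\paragraph{Estimated inclusion probabilities.} Let $\hat{\bbeta}_{np}$ be the ordinary least squares (OLS) coefficient on $S_{np}$, and put $\hat m_i=\bx_i^\top\hat{\bbeta}_{np}$, $\hat e_i=y_i-\hat m_i$ and $\hat\ell_i=\log\hat m_i$. The log-log fit defines $(\log\hat\sigma^2,\hat\gamma)$ as the intercept and slope of the OLS regression of $\log\hat e_i^2$ on $\hat\ell_i$ over $S_{np}$. For any exponent $g$, let
\begin{equation*}
\pi_i(g)=n_p\frac{\hat m_i^{g/2}}{\sum_{j\in U_1}\hat m_j^{g/2}},\qquad i\in U_1 .
\end{equation*}
The design $\hat\pi$ of \citet{CBK_2026} is proportional to $(\hat\sigma^2\hat m_i^{\hat\gamma})^{1/2}$, so $\hat\pi=\pi(\hat\gamma)$. As usual, fitted quantities need only exist with probability tending to one.

\subsection{The original statement and its limitations}

Theorem~1 of \citet{CBK_2026} claims that $\hat\pi$ is asymptotically optimal as $n\to\infty$ under the following conditions, whose labels we keep.
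\begin{itemize}
\item[(L1)] $\|\bx_i\|\le C$ on $U$, and $n^{-1}\sum_{i\in S_{np}}\bx_i\bx_i^\top$ has a positive definite limit.
\item[(L2)] $m_i\ge c>0$ on $U_1$.
\item[(L3)] Model \eqref{eq:model} is valid on $S_{np}$ and on $U_1$. In particular, the pilot errors have mean zero given selection.
\item[(L4)] The fourth moments of the $y_i$ are uniformly bounded.
\item[(T1)] $N_1^{-1}\sum_{i\in U_1}\bx_i\bx_i^\top$ has a positive definite limit.
\item[(T2)] $n_p/N_1\to f\in(0,1)$, and the inclusion probabilities stay in a compact subinterval of $(0,1)$.
\end{itemize}
The original allows the limit in (L1) to hold in probability. Passing to almost surely convergent subsequences reduces that case to ours. We use the bounds in (T2) only for $\pi^*$.

These conditions control ordinary moments, whereas the log-log fit responds to the logarithmic moments
\begin{equation*}
\kappa_i=E_\xi\log(e_i^2/\sigma_i^2),\qquad i\in S_{np}.
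\end{equation*}
Nothing above prevents $\kappa_i$ from varying with $m_i$ or from being $-\infty$. Nor do the conditions ensure that the regressor $\hat\ell_i$ exists and varies over the pilot.

\section{Statistical properties}\label{sec:3}

Section~\ref{sec:3.1} gives the optimality theorem, Section~\ref{sec:3.2} shows why its added conditions are needed, and Section~\ref{sec:3.3} treats the modified fit. We write $s_{np}^2$ and $s_1^2$ for the empirical variances of $\ell_i$ over $S_{np}$ and $U_1$, with divisors $n$ and $N_1$.

\subsection{Asymptotic optimality of the estimated design}\label{sec:3.1}

\begin{lemma}[Limit of the log-log fit]\label{lem:fit}
Assume \textnormal{(L1)}, \textnormal{(L3)} and the following:
\begin{itemize}
\item[\textnormal{(R1)}] $m_i\ge c>0$ on $S_{np}$, and $\liminf s_{np}^2>0$.
\item[\textnormal{(R2)}] There are constants $D,\eta>0$ such that $P_\xi(e_i\in[s,t])\le D(t-s)$ for all $i\in S_{np}$ and $-\eta\le s\le t\le\eta$.
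\end{itemize}
Then the $\kappa_i$ are uniformly bounded, as are the intercept $a_n$ and slope $b_n$ of the OLS regression of $\kappa_i$ on $\ell_i$ over $S_{np}$, and
\begin{equation*}
\log\hat\sigma^2=\log\sigma^2+a_n+o_p(1),\qquad \hat\gamma=\gamma+b_n+o_p(1).
\end{equation*}
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:lem}.

\medskip
Condition (R1) extends (L2) to the pilot and makes $\gamma$ identifiable. In a model with an intercept and a nonzero slope, its second half follows from its first half and (L1). Condition (R2) covers errors with uniformly bounded densities, as well as discrete errors that stay away from zero.

\begin{theorem}[Optimality of the pilot-based design]\label{th:1}
Assume \textnormal{(L1)--(L3)} and \textnormal{(T2)}. Then $\pi^*$ is the unique minimizer of $A$ among positive vectors with sum $n_p$, and the following hold.
\begin{itemize}
\item[\textnormal{(a)}] Let $g$ be any exponent computed from the pilot. If $g\pto\gamma$, then $\pi(g)$ is asymptotically optimal and $\max_{i\in U_1}|\pi_i(g)/\pi_i^*-1|\pto0$. More generally, if $g=O_p(1)$, then $\pi(g)$ is asymptotically optimal if and only if $(g-\gamma)s_1\pto0$.
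\item[\textnormal{(b)}] Under \textnormal{(R1)--(R2)}, the log-log design $\hat\pi$ is asymptotically optimal if and only if $b_ns_1\to0$. In particular, it is asymptotically optimal if $\kappa_i$ is the same for all pilot units.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:thm}.

\medskip
By (a) and (T2), a consistent exponent yields probabilities below one with probability tending to one, so no truncation is needed.

\begin{remark}
Constancy of $\kappa_i$ says that the log-log regression is correctly specified apart from its intercept. It holds whenever the $e_i/\sigma_i$ have a common distribution, as with normal or multiplicative lognormal errors. Even then, Lemma~\ref{lem:fit} gives $\hat\sigma^2\pto\sigma^2\exp(\kappa)$, where $\kappa$ is the common value. For normal errors, $\exp(\kappa)\approx0.28$ \citep{harvey1976}. Thus the uniform consistency of the fitted variances, claimed in Lemma~1 of \citet{CBK_2026}, fails even in cases where the design is optimal.
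\end{remark}

\subsection{Need for the added conditions}\label{sec:3.2}

Let each of $S_{np}$ and $U_1$ consist of $k$ units with $\bx_i=(1,0)^\top$ and $k$ units with $\bx_i=(1,1)^\top$, where $k\to\infty$. Take $n_p=k$ and $\bbeta=(1,1)^\top$, so that $m_i\in\{1,2\}$. With independent fair signs, put
\begin{equation}\label{eq:example}
y_i=m_i\Big(1+\frac{\varepsilon_i}{2}\Big),\qquad
\varepsilon_i=\begin{cases}\pm1&\text{if }m_i=1,\\ (\pm\sqrt5\pm\sqrt3)/\sqrt8&\text{if }m_i=2.\end{cases}
\end{equation}
The outcomes are positive and bounded, and their conditional distribution is the same in both strata.

\begin{proposition}[Counterexample to the original statement]\label{prop:counter}
Population \eqref{eq:example} satisfies \textnormal{(L1)--(L4)}, \textnormal{(T1)--(T2)} and \textnormal{(R1)--(R2)} with $\gamma=2$. Nevertheless, $\hat\gamma\pto0$ and $A(\hat\pi)/A(\pi^*)\pto5/4$.
\end{proposition}

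\noindent\textit{Proof.} See Appendix~\ref{app:counter}.

\begin{remark}
Neither regularity condition can be deleted from Theorem~\ref{th:1}(b), even if the standardized errors have a common distribution.

For (R1), take standard normal $\varepsilon_i$ in \eqref{eq:example} and add one pilot unit with $\bx_i=(1,1/k-1)^\top$. Its fitted mean is normal with expectation $1/k$ and standard deviation of order $k^{-1/2}$. Its logarithm is therefore undefined with probability tending to $1/2$. If instead the only covariate is a scalar equal to one throughout the pilot, then $s_{np}=0$ and $\hat\gamma$ never exists.

For (R2), let every $\varepsilon_i$ in \eqref{eq:example} equal $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$. In the pilot group with $m_i=h$, the residuals are $h(\varepsilon_i-\bar\varepsilon_h)/2$, where $\bar\varepsilon_h$ is the group mean. A fraction $1/2+O_p(k^{-1/2})$ of the $\varepsilon_i$ vanish, and $\log|\bar\varepsilon_h|=O_p(\log k)$ by the central limit theorem. The group average of $\log\hat e_i^2$ is thus
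\begin{equation*}
2\log(h/2)+\log|\bar\varepsilon_h|+\tfrac12\log2+o_p(1).
\end{equation*}
Hence $\hat\gamma-\gamma$ converges in distribution to $\log_2|Z_2/Z_1|$, with $Z_1,Z_2$ independent standard normal. Theorem~\ref{th:1}(a) then rules out optimality.
\end{remark}

\subsection{Optimality under moment assumptions}\label{sec:3.3}

All added assumptions on the errors disappear if the squared residuals are averaged before any logarithm is taken. Let $\hat t_i=\hat\ell_i-n^{-1}\sum_{j\in S_{np}}\hat\ell_j$, and let $\tilde\gamma$ minimize the convex function
\begin{equation*}
Q(g)=\frac1n\sum_{i\in S_{np}}\hat e_i^2\exp(-g\hat t_i),\qquad g\in\mathbb{R}.
\end{equation*}
This is the normal pseudo-likelihood estimator with the scale profiled out.

\begin{proposition}[Optimality of the pseudo-likelihood design]\label{prop:pl}
Under \textnormal{(L1)--(L4)}, \textnormal{(T2)} and \textnormal{(R1)}, we have $\tilde\gamma\pto\gamma$, and $\pi(\tilde\gamma)$ is asymptotically optimal.
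\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:pl}.

\section{Conclusion}\label{sec:4}

The asymptotic efficiency of the pilot-based design is governed by the fitted exponent alone, and one identity converts the error in that exponent into excess anticipated variance. For a regular pilot, the optimality claim of \citet{CBK_2026} holds when the standardized errors have a common distribution. It can fail when their distribution changes with the mean, and the pseudo-likelihood fit then restores it. These findings concern efficiency only and do not bear on the design consistency of the sequential estimators.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:lem}

\begin{proof}
Sums run over $S_{np}$. By (L1) and (L3), the $\sigma_i$ are bounded and $E_\xi\|\sum\bx_ie_i\|^2=\sum\|\bx_i\|^2\sigma_i^2=O(n)$. These two conditions alone therefore give
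\begin{equation}\label{eq:Delta}
\Delta:=\max_{i\in U}|\hat m_i-m_i|\le C\|\hat{\bbeta}_{np}-\bbeta\|=O_p(n^{-1/2}).
\end{equation}
Put $z_i=\log e_i^2$ and $\hat z_i=\log\hat e_i^2$. For large $t$, Markov's inequality and (R2) give $P_\xi(|z_i|>t)\le\sigma_i^2\exp(-t)+2D\exp(-t/2)$. Hence $E_\xi z_i^2$ is uniformly bounded, and by (R1) so is $\kappa_i$.

We next replace residuals by errors. Let $J=\{i\in S_{np}:|e_i|\le n^{-1/4}\}$, so that $|J|=O_p(n^{3/4})$ by (R2). Outside $J$, we have $|\hat e_i/e_i-1|\le n^{1/4}\Delta$, and so $\hat z_i-z_i=o_p(1)$ uniformly.

To handle $J$, write $\hat e_i=(1-h_i)e_i-r_i$. Here $r_i$ is a linear combination of the other errors, and the leverage $h_i=\bx_i^\top(\sum\bx_j\bx_j^\top)^{-1}\bx_i$ is at most $1/2$ for large $n$ by (L1). Given $r_i$, the event $\min(|e_i|,|\hat e_i|)\le n^{-2}$ confines $e_i$ to two intervals of total length at most $6n^{-2}$. By independence, (R2) and a union bound, this event occurs for some $i\in J$ with probability at most $6D/n$. Thus, with probability tending to one, $|e_i|$ and $|\hat e_i|$ lie in $[n^{-2},1]$ for every $i\in J$, and
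\begin{equation}\label{eq:replace}
\frac1n\sum|\hat z_i-z_i|\le o_p(1)+\frac{4|J|\log n}{n}=o_p(1).
\end{equation}

Finally, let $\bw_i=(1,\ell_i)^\top$ and $\hat{\bw}_i=(1,\hat\ell_i)^\top$. By (L1), (R1) and \eqref{eq:Delta}, the $\bw_i$ are bounded and $\hat{\bw}_i-\bw_i=o_p(1)$ uniformly. The matrix $\bG=n^{-1}\sum\bw_i\bw_i^\top$ has determinant $s_{np}^2$, so $\bG^{-1}$ is bounded, and hence so are $a_n$ and $b_n$. Using \eqref{eq:replace} and then Chebyshev's inequality,
\begin{equation*}
\begin{pmatrix}\log\hat\sigma^2\\ \hat\gamma\end{pmatrix}
=\bG^{-1}\frac1n\sum\bw_iz_i+o_p(1)
=\bG^{-1}\frac1n\sum\bw_iE_\xi z_i+o_p(1).
\end{equation*}
Substituting $E_\xi z_i=\log\sigma^2+\gamma\ell_i+\kappa_i$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}\label{app:thm}

\begin{proof}
Indices run over $U_1$. Write any positive vector with sum $n_p$ as $\pi_i\propto\sigma_i\exp(u_i)$, so that $\pi^*$ corresponds to $u=0$. Then $n_p\sum_i\sigma_i^2/\pi_i=\sum_{i,j}\sigma_i\sigma_j\exp(u_j-u_i)$. Averaging the terms $(i,j)$ and $(j,i)$ gives
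\begin{equation}\label{eq:identity}
A(\pi)-A(\pi^*)=\frac1{n_p}\sum_{i,j}\sigma_i\sigma_j\{\cosh(u_i-u_j)-1\}.
\end{equation}
The right side is positive unless $u$ is constant, so $\pi^*$ is the unique minimizer.

By (L1)--(L3), the $\sigma_i$ lie between positive constants. By (T2), both $n_p$ and $A(\pi^*)$ are then of exact order $N_1$. Hence \eqref{eq:identity} shows that $\pi$ is asymptotically optimal if and only if
\begin{equation}\label{eq:criterion}
N_1^{-2}\sum_{i,j}\{\cosh(u_i-u_j)-1\}\pto0.
\end{equation}
For $\pi=\pi(g)$ with $g=O_p(1)$, (L2) and \eqref{eq:Delta} allow us to take
\begin{equation*}
u_i=\tfrac12(g\hat\ell_i-\gamma\ell_i)=\tfrac12(g-\gamma)\ell_i+o_p(1),
\end{equation*}
uniformly in $i$, with bounded $\ell_i$. If $g\pto\gamma$, then $\max_i|u_i|\pto0$, and \eqref{eq:criterion} follows. Also, $\pi_i^*/\pi_i$ is a weighted mean of the numbers $\exp(u_j-u_i)$, so it tends to one uniformly.

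For general $g=O_p(1)$, we still have $\max_i|u_i|=O_p(1)$. On bounded sets, $\cosh x-1$ lies between positive multiples of $x^2$. Thus \eqref{eq:criterion} holds exactly when
\begin{equation*}
N_1^{-2}\sum_{i,j}(u_i-u_j)^2=\tfrac12(g-\gamma)^2s_1^2+o_p(1)
\end{equation*}
tends to zero in probability. This proves (a). Part (b) is the case $g=\hat\gamma=\gamma+b_n+o_p(1)$ given by Lemma~\ref{lem:fit}, and $b_n=0$ when $\kappa_i$ is constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Each $\varepsilon_i$ has mean zero and variance one, so \eqref{eq:model} holds with $\sigma^2=1/4$ and $\gamma=2$. The two normalized design matrices equal the same fixed positive definite matrix. The errors are bounded and stay away from zero, $s_{np}=(\log2)/2$, $f=1/2$ and $\pi_i^*=m_i/3$. All the listed conditions follow.

If $m_i=1$, then $\kappa_i=0$. If $m_i=2$, then $\varepsilon_i^2=1\pm\sqrt{15}/4$ with equal probabilities, and $\kappa_i=\frac12\log(1-15/16)=-2\log2$. Hence $b_n=-2$, and Lemma~\ref{lem:fit} gives $\hat\gamma\pto0$. It follows that $\hat\pi_i\pto1/2$ uniformly, so the estimated probabilities also obey the bounds in (T2) with probability tending to one. Therefore
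\begin{equation*}
\frac{A(\hat\pi)}{A(\pi^*)}\pto\frac{(2-1)\cdot1+(2-1)\cdot4}{(3-1)\cdot1+(3/2-1)\cdot4}=\frac54.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pl}}\label{app:pl}

\begin{proof}
We use the familiar consistency argument for minimizers of convex functions. Sums run over $S_{np}$. Let $\bar\ell=n^{-1}\sum\ell_i$ and $t_i=\ell_i-\bar\ell$. By \eqref{eq:Delta} and (R1), $\hat t_i-t_i=o_p(1)$ uniformly, and
\begin{equation*}
\frac1n\sum|\hat e_i^2-e_i^2|\le\Delta\Big(\Delta+\frac2n\sum|e_i|\Big)=o_p(1).
\end{equation*}
For each fixed $g$, (L4) and Chebyshev's inequality now give
\begin{equation*}
Q(g)=\sigma^2\exp(\gamma\bar\ell)\,\frac1n\sum\exp\{(\gamma-g)t_i\}+o_p(1).
\end{equation*}
Fix $\delta>0$. The $t_i$ are bounded and sum to zero, and on any bounded set $\exp(x)\ge1+x+c'x^2$ for some $c'>0$. The last average therefore equals $1$ at $g=\gamma$ and is at least $1+c'\delta^2s_{np}^2$ at $g=\gamma\pm\delta$. By (R1), $Q(\gamma\pm\delta)>Q(\gamma)$ with probability tending to one. On this event, convexity shows that $Q$ attains its minimum and that every minimizer lies within $\delta$ of $\gamma$. Thus $\tilde\gamma\pto\gamma$, and Theorem~\ref{th:1}(a) applies.
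\end{proof}

\subsection{The leading term of the separate estimator}\label{app:lin}

For completeness, we recall the standard linearization behind the criterion $A$. It is not used in the proofs above. Direct substitution gives
\begin{equation*}
\hat Y_{\text{sepDI}}-Y=\sum_{i\in U_1}\Big(\frac{I_i}{\pi_i}-1\Big)e_i-\Big\{\sum_{i\in U_1}\Big(\frac{I_i}{\pi_i}-1\Big)\bx_i\Big\}^\top(\widehat{\bB}_q-\bbeta).
\end{equation*}
Let $N_1\to\infty$, and let the $\pi_i$ and $q_i$ be determined by the covariates and the pilot and lie between positive constants. Suppose, as usual, that Horvitz--Thompson means of bounded variables are design-consistent. For Poisson sampling this follows from Chebyshev's inequality.

The sum in braces is then $o_p(N_1)$. Moreover,
\begin{equation*}
\frac1{N_1}\sum_{i\in S_p}q_i\bx_i\bx_i^\top=\frac1{N_1}\sum_{i\in U_1}\pi_iq_i\bx_i\bx_i^\top+o_p(1),
\end{equation*}
and this matrix has an $O_p(1)$ inverse by (T1). Since $\sum_{i\in S_p}q_i\bx_ie_i$ has second moment $O(N_1)$, we obtain $\widehat{\bB}_q-\bbeta=O_p(N_1^{-1/2})$. The second term of the error is thus $o_p(N_1^{1/2})$, whereas the first has conditional variance $A(\pi)$, which is of exact order $N_1$.

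\end{document}
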